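\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Lemma]{Example}
\newtheorem{Remark}[Lemma]{Remark}

\begin{document}

\title{An Elementary Proof of the Performance Guarantee for Distance-$d$
Admission Control under Primary Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose each link of a finite wireless network must be active for a prescribed
amount of time, and two links conflict exactly when they share a node. Ganesan
proved that the time needed to serve the whole network is at most
$(2d+3)/(2d+2)$ times the largest time needed to serve a ball of radius $d$.
That proof rests on Edmonds' matching polytope theorem. A short proof from
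first principles is given here, which uses no polyhedral theory, no linear
programming duality and no odd-set inequalities. The idea is that, unless the
optimal duration is just the load of the busiest node, the nodes of a minimal
bottleneck subnetwork must take turns being idle. The bound follows by adding
up their idle times. The same idea shows that the resulting admission test
remains valid when each node uses its own radius and the corresponding
threshold.
\end{abstract}

\bigskip
\noindent\textbf{Index terms} --- wireless networks, admission control,
distributed algorithms, primary interference, fractional chromatic index,
critical graphs, alternating paths

\tableofcontents

%====================================
\section{Introduction}

Before a wireless network promises bandwidth to a set of links, it must check
that the links can share the medium. In an ad hoc network no node sees all the
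demands, so this check has to be assembled from local ones. Local checks alone
can be misleading: on a long odd cycle, every neighborhood may be schedulable
although the cycle is not. Each node therefore keeps a safety margin, and the
question is how large the margin must be.

For the primary interference model, Ganesan \cite[Theorem~6]{Ganesan:2020}
found the answer. If every ball of radius $d$ can be served in time
$(2d+2)/(2d+3)$, then the network can be served in unit time, and no larger
constant works for all networks. The proof there is brief because its main
step is delegated to Edmonds' description of the matching polytope
\cite{Edmonds:1965}.

The present paper proves the theorem by working with schedules directly. Two
operations do the work: time-sharing between two schedules, and swapping two
time slots along an alternating path. No outside result on matchings, colorings
or polyhedra is assumed.

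\subsection{Model and Problem Formulation}

The notation follows \cite{Ganesan:2020}. A \emph{network graph} is a finite
simple graph $G=(V,L)$, whose vertices are called nodes and whose edges are
called links. A \emph{demand vector} $\tau$ assigns a real number
$\tau(\ell)\ge0$ to each link. Interference is \emph{primary} throughout: a set
of links may be active together if and only if it is a matching.

Let $H$ be a subgraph of $G$. A \emph{schedule for $H$} is a finite sequence of
\emph{slots}, each with a positive length and a matching of $H$ whose links are
\emph{active} in that slot, such that every link $\ell$ of $H$ is active for
total time at least $\tau(\ell)$. A node of $H$ is \emph{busy} in a slot if it
lies on an active link, and \emph{idle} otherwise. The \emph{duration} of a
schedule is the sum of the lengths of its slots. The least possible duration is
denoted by $T^*(H,\tau)$, and schedules attaining it are \emph{optimal}. (The
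minimum exists by compactness, since only the total time given to each of the
finitely many matchings matters.) Passing to a subgraph cannot increase this
quantity. Write $T^*(\tau)=T^*(G,\tau)$, and call $\tau$ \emph{feasible} if
$T^*(\tau)\le1$.

For $d\ge1$, let $G_{v,d}$ be the subgraph induced by the nodes within distance
$d$ of $v$. Let $G_{v,0}$ be the star formed by $v$ and the links at $v$. Let
$\delta(\tau,v)$ be the total demand of the links at $v$, and put
\[
\Delta(\tau)=\max_{v\in V}\delta(\tau,v),\qquad
T_d^*(\tau)=\max_{v\in V}T^*(G_{v,d},\tau),\qquad
\alpha_d=\frac{2d+3}{2d+2}.
\]
The links at $v$ belong to $G_{v,d}$ and must be served one at a time, so
\begin{equation}\label{eq:basic}
\delta(\tau,v)\le T^*(G_{v,d},\tau)\le T^*(\tau).
\end{equation}

The \emph{distance-$d$ test} accepts $\tau$ when $T^*(G_{v,d},\tau)\le
1/\alpha_d$ at every node $v$. A sufficient condition for feasibility is
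\emph{a factor of at most $\alpha$ away from optimal} if it holds for
$\tau/\alpha$ whenever $\tau$ is feasible.

\subsection{Summary of Results}

The paper makes two contributions, both for the primary interference model.

\begin{enumerate}
\item \emph{A proof of the performance guarantee from first principles.} The
inequality $T^*(\tau)\le\alpha_dT_d^*(\tau)$ is proved for every network graph,
every demand vector and every integer $d\ge0$ (Theorem~\ref{thm:main}). For
$d\ge1$ this is the main theorem of \cite{Ganesan:2020}. The case $d=0$, which
is proved there separately from Petersen's $2$-factor theorem, is covered by
the same argument.

\item \emph{Node-dependent radii.} The nodes need not agree on $d$. If each
node $v$ picks a radius $d(v)$ with $\delta(\tau,v)\le1/\alpha_{d(v)}$, then
$\tau$ is feasible if and only if every $G_{v,d(v)}$ can be served in unit time
(Theorem~\ref{thm:radii}).
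\end{enumerate}

Section~\ref{sec:related} compares the proof with earlier ones and identifies
the borrowed ideas. Section~\ref{sec:main} contains the entire proof of the
main theorem. Section~\ref{sec:radii} treats node-dependent radii, and
Section~\ref{sec:conclusion} concludes. The results of \cite{Ganesan:2020} on
running time and on line networks are separate matters and are not revisited.

%====================================
\section{Related Work}\label{sec:related}

The factor $3/2$ for $d=0$ goes back to Shannon \cite{Shannon:1949}, and the
factor $5/4$ for $d=1$ appears in \cite{Ganesan:2014}. The proof for general
$d$ in \cite{Ganesan:2020} starts from the formula
\begin{equation}\label{eq:edmonds}
T^*(\tau)=\max\Bigl\{\Delta(\tau),\
\max_{\substack{W\subseteq V\\ |W|\ge3\text{ odd}}}
\frac{2}{|W|-1}\sum_{\ell\in E(G[W])}\tau(\ell)\Bigr\},
\end{equation}
a consequence of Edmonds' theorem noted by Seymour and by Stahl (see
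\cite{Scheinerman:Ullman:1997,Stiebitz:etal:2012}). It then estimates the small
and the large odd sets separately, following Gerke and McDiarmid
\cite{Gerke:McDiarmid:2001}. A similar deduction from Edmonds' theorem is
standard in work on approximate matchings
\cite[Section~2.2]{Behnezhad:etal:2018}.

Edmonds' theorem itself has short proofs, among them those of Lov\'asz
\cite{Lovasz:1979} and Schrijver \cite{Schrijver:1983}. Schrijver's proof takes
an extreme point, contracts the two sides of a tight odd cut, and glues the
resulting decompositions. Lov\'asz's proof is the closest earlier work to the
present one. It takes a facet of the matching polytope and shows that it is a
nonnegativity, degree or odd-set constraint. In the last case it chooses two
unmatched nodes as close together as possible and brings them closer by an
exchange along an alternating path. This is also the usual way to prove
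Gallai's lemma \cite{Gallai:1963,Lovasz:Plummer:1986}. The exchange in
Lemma~\ref{lem:idle} below is taken from these proofs and is not new.

The framework comes from edge coloring, where one passes to a critical graph,
finds vertices whose sets of missing colors are pairwise disjoint, and counts
colors to bound the number of such vertices \cite{Stiebitz:etal:2012}. Sanders
and Steurer \cite{Sanders:Steurer:2008} obtain such disjointness by moving
missing colors along paths of uncolored edges. Idle time is the continuous
counterpart of a missing color.

The simplification lies in joining these two ideas by a time-sharing
observation, Lemma~\ref{lem:exact}, which lets the exchange act on optimal
schedules in place of the matchings on a facet. Written out in full by way of
Lov\'asz's proof, the earlier route needs
\begin{enumerate}
\item[(a)] the existence and uniqueness of the facet description of a
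full-dimensional polytope;
\item[(b)] the identification of the three kinds of facets;
\item[(c)] the exchange argument;
\item[(d)] the passage from the polytope to formula \eqref{eq:edmonds}; and
\item[(e)] the estimates for small and for large odd sets.
\end{enumerate}
The proof below keeps (c), together with the fact that a small connected graph
has small radius. Steps (a), (b) and (d) are replaced by the few lines of
Lemma~\ref{lem:exact}, and (e) becomes a single sum of idle times.
Formula~\eqref{eq:edmonds} is not used, although it can be read off afterwards
(Remark~\ref{rem:edmonds}).

%====================================
\section{The Distance-$d$ Test for the Primary Interference Model}
\label{sec:main}

Fix a network graph $G$ and a demand vector $\tau$, and write $T=T^*(\tau)$.

\subsection{Preliminaries}

The odd cycle, which is the extremal example in \cite{Ganesan:2020}, shows what
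to look for.

\begin{Example}\label{eg:cycle}
Let $G$ be a cycle of odd length $n$, with demand $1/2$ on every link. For each
node, take a slot of length $1/(n-1)$ in which that node is idle and the others
are paired along the cycle. Each link is active in $(n-1)/2$ of the slots, so
this is a schedule of duration $n/(n-1)$. It is optimal, because the total
demand is $n/2$ and at most $(n-1)/2$ links are active at once. In this
schedule the nodes take turns being idle.
\end{Example}

The following fact is well known.

\begin{Lemma}\label{lem:radius}
A connected subgraph $H$ of $G$ with at most $2d+1$ nodes is contained in
$G_{v,d}$ for some node $v$.
\end{Lemma}

\begin{proof}
Take a longest path in a spanning tree of $H$. It has $p\le2d$ links, and a
middle node $v$ splits it into two halves with at least $\lfloor p/2\rfloor$
links each. Any tree path starting at $v$ meets one of the halves only in $v$,
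and so has at most $p-\lfloor p/2\rfloor\le d$ links.
\end{proof}

\subsection{Critical Subgraphs}

Call a subgraph $H$ of $G$ \emph{critical} if it is minimal, under inclusion,
among the subgraphs with $T^*(H,\tau)=T$. One exists because $G$ is finite. It
is connected: distinct components can be served simultaneously, so some
component by itself needs time $T$.

\begin{Lemma}\label{lem:exact}
In every optimal schedule for a critical subgraph $H$, each link $\ell$ of $H$
is active for time exactly $\tau(\ell)$, and its two ends are never idle in the
same slot.
\end{Lemma}

\begin{proof}
Suppose an optimal schedule $S$ gives $\ell$ more time than $\tau(\ell)$. By
minimality, $H-\ell$ has a schedule $S'$ of duration less than $T$. Run $S$
with all lengths multiplied by $1-\varepsilon$, and then $S'$ with all lengths
multiplied by $\varepsilon$. Every other link of $H$ receives its demand, and
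so does $\ell$ if $\varepsilon>0$ is small. This is a schedule for $H$ of
duration less than $T$, a contradiction.

If both ends of $\ell$ were idle in some slot, then activating $\ell$ there
would produce an optimal schedule giving $\ell$ more time than $\tau(\ell)$.
\end{proof}

Consequently, in every optimal schedule for $H$,
\begin{equation}\label{eq:idle}
\text{each node $v$ of $H$ is idle for total time at least }T-\delta(\tau,v).
\end{equation}

\begin{Lemma}\label{lem:idle}
Suppose $T>\Delta(\tau)$, and let $H$ be a critical subgraph. Then no slot of
an optimal schedule for $H$ has two idle nodes, and $H$ has an odd number of
nodes.
\end{Lemma}

\begin{proof}
Suppose distinct nodes $u,v$ are idle in a slot $A$ of an optimal schedule.
Choose the schedule, the slot and the nodes so that the distance from $u$ to
$v$ in $H$ is least. By Lemma~\ref{lem:exact}, a shortest $u$--$v$ path in $H$
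has an interior node $w$. This node is closer to each of $u,v$ than they are to
each other, so it is busy in $A$. By \eqref{eq:idle}, it is idle in another
slot $B$. After cutting the longer of the two slots into two pieces, it may be
assumed that $A$ and $B$ have equal length.

The links active in $A$ or $B$ form a graph of maximum degree at most $2$, in
which $u,v,w$ have degree at most $1$. The component $P$ containing $w$ is
therefore a path. As a path has only two ends, $P$ avoids one of $u,v$, say
$u$. Along $P$, move the links of $A$ to $B$ and the links of $B$ to $A$. Both
slots still carry matchings, since $P$ is a whole component, and every link is
active for as long as before. The new schedule is thus optimal, and $u$ and $w$
are both idle in $A$. This contradicts the choice of $u$ and $v$.

Finally, by \eqref{eq:idle}, some slot of an optimal schedule has an idle node.
The links active in that slot pair off all the other nodes, so the number of
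nodes is odd.
\end{proof}

\subsection{Performance Analysis}

\begin{Theorem}[Ganesan \cite{Ganesan:2020}]\label{thm:main}
Let $G$ be a network graph under primary interference, let $\tau$ be a demand
vector, and let $d\ge0$ be an integer. Then
\[
T^*(\tau)\le\frac{2d+3}{2d+2}\,T_d^*(\tau).
\]
Hence $\tau$ is feasible whenever $T^*(G_{v,d},\tau)\le1/\alpha_d$ for all
nodes $v$, and this test is a factor of at most $\alpha_d$ away from optimal.
\end{Theorem}

\begin{proof}
It may be assumed that $T>T_d^*(\tau)$, and then $T>\Delta(\tau)$ by
\eqref{eq:basic}. Let $H$ be a critical subgraph. It needs time $T$, so it lies
in no $G_{v,d}$. By Lemma~\ref{lem:radius} it has more than $2d+1$ nodes, and
since their number is odd, it has at least $2d+3$.

In an optimal schedule for $H$, each node is idle for time at least
$T-T_d^*(\tau)$, by \eqref{eq:idle} and \eqref{eq:basic}. By
Lemma~\ref{lem:idle}, no two nodes are idle together. Therefore
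\[
(2d+3)\bigl(T-T_d^*(\tau)\bigr)\le T,
\]
which is the asserted inequality.

In particular, $T_d^*(\tau)\le1/\alpha_d$ implies $T\le1$. If $\tau$ is
feasible, then \eqref{eq:basic} gives $T_d^*(\tau/\alpha_d)\le
T^*(\tau)/\alpha_d\le1/\alpha_d$, so $\tau/\alpha_d$ passes the test.
\end{proof}

For completeness, the two examples from \cite{Ganesan:2020} that show sharpness
are included.

\begin{Proposition}
For each $d\ge0$, equality can hold in Theorem~\ref{thm:main} with $\tau\ne0$.
On every network graph with at least one link, the distance-$d$ test is a
factor of exactly $\alpha_d$ away from optimal.
\end{Proposition}

\begin{proof}
Take $n=2d+3$ in Example~\ref{eg:cycle}. Every $G_{v,d}$ is a path with at
least two links, so $T_d^*(\tau)=1$, whereas $T^*(\tau)=\alpha_d$. For the
second assertion, let $\tau$ be $1$ on one link and $0$ elsewhere. This demand
is feasible, and $\tau/\alpha$ passes the test only if $\alpha\ge\alpha_d$.
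\end{proof}

\begin{Remark}\label{rem:edmonds}
Lemmas~\ref{lem:exact} and~\ref{lem:idle} also prove
formula~\eqref{eq:edmonds}. If $T>\Delta(\tau)$ and a critical subgraph $H$ has
$n$ nodes, then $n\ge3$ is odd and exactly $(n-1)/2$ links are active
throughout an optimal schedule for $H$. The total demand of $H$ is therefore
$T(n-1)/2$. Taking $W=V(H)$ shows that $T$ is at most the right side of
\eqref{eq:edmonds}. The reverse inequality holds because a matching has at most
one link at each node and at most $(|W|-1)/2$ links inside an odd set $W$.
\end{Remark}

%====================================
\section{Admission Control with Node-Dependent Radii}\label{sec:radii}

This section is not needed for Theorem~\ref{thm:main}. It shows that each node
can decide from its own load how far to look.

\subsection{Preliminaries}

Lemma~\ref{lem:radius} finds one node that sees all of a small connected
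subgraph. In the situation of Lemma~\ref{lem:idle}, every node of the subgraph
will do. The reason is the absence of cut nodes, a property familiar from
Pulleyblank and Edmonds' description of the facets of the matching polytope
\cite{Pulleyblank:Edmonds:1974}.

\begin{Lemma}\label{lem:diameter}
Suppose $T=T^*(\tau)>\Delta(\tau)$, and let $H$ be a critical subgraph with
$2r+1$ nodes. Then any two nodes of $H$ are at distance at most $r$ in $H$.
\end{Lemma}

\begin{proof}
Fix an optimal schedule for $H$. Suppose $z$ is a cut node of $H$. Let $C$ be
the node set of a component of $H-z$, and let $H'$ be the proper subgraph of
$H$ induced by $C\cup\{z\}$. In a slot where $z$ is idle,
Lemma~\ref{lem:idle} forces the nodes of $C$ to be paired among themselves, so
$|C|=2k$ for some $k\ge1$. In every slot at least $2k-1$ nodes of $C$ are busy,
so at least $k$ links of $H'$ are active. By Lemma~\ref{lem:exact}, the total
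demand of $H'$ is at least $kT$. A matching of $H'$ has at most $k$ links, so
$T^*(H',\tau)\ge T$, contrary to the minimality of $H$.

Thus $H$ has no cut node. Let $u,v$ be at distance $j\ge1$ in $H$. For $0<i<j$,
the nodes at distance $i$ from $u$ separate $u$ from $v$, so there are at least
two of them. Hence $2+2(j-1)\le2r+1$, and $j\le r$.
\end{proof}

\subsection{Performance Analysis}

When all the radii are equal, the next statement is implicit in the proof of
\cite[Theorem~6]{Ganesan:2020}.

\begin{Theorem}\label{thm:radii}
Let $G$ be a network graph under primary interference, and let $\tau$ be a
demand vector. Suppose each node $v$ is given an integer $d(v)\ge0$ such that
$\delta(\tau,v)\le1/\alpha_{d(v)}$. Then $\tau$ is feasible if and only if
$T^*(G_{v,d(v)},\tau)\le1$ for every node $v$.
\end{Theorem}

\begin{proof}
Necessity follows from \eqref{eq:basic}. For sufficiency, suppose
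$T=T^*(\tau)>1$. Then $T>\Delta(\tau)$, so a critical subgraph $H$ has $2r+1$
nodes for some $r\ge1$. By Lemma~\ref{lem:idle}, in an optimal schedule for $H$
some node $v$ of $H$ is idle for time at most $T/(2r+1)$. By \eqref{eq:idle},
\[
\frac{2d(v)+2}{2d(v)+3}\ \ge\ \delta(\tau,v)\ \ge\ \frac{2r}{2r+1}\,T\ >\
\frac{2r}{2r+1}.
\]
Hence $d(v)\ge r$. By Lemma~\ref{lem:diameter}, $H$ is contained in
$G_{v,d(v)}$, so $T^*(G_{v,d(v)},\tau)\ge T>1$.
\end{proof}

In view of \eqref{eq:basic}, it follows that for any choice of radii, $\tau$ is
feasible whenever $T^*(G_{v,d(v)},\tau)\le1/\alpha_{d(v)}$ at every node $v$.

%====================================
\section{Concluding Remarks}\label{sec:conclusion}

Under primary interference, the constant $(2d+3)/(2d+2)$ has a direct
explanation. A bottleneck that needs more time than every distance-$d$
neighborhood has at least $2d+3$ nodes, and these nodes take turns being idle.
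One of them is therefore busy for at least a fraction $(2d+2)/(2d+3)$ of the
schedule, and its load is visible locally.

The time-sharing step in Lemma~\ref{lem:exact} works for any conflict graph: in
a minimal bottleneck, no optimal schedule gives a link more than its demand.
The exchange in Lemma~\ref{lem:idle} depends on the fact that the union of two
matchings consists of paths and cycles. It would be interesting to know which
other interference models admit an exchange that can play the same role.

\end{document}
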